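# BEYOND SHADOW VARIABLES: CAUSAL FUSION BY CROSS-STUDY TRIANGULATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) may enroll an unrepresentative population, while an observational study (OBS) of the target population may be confounded. Existing nonparametric identification results for this setting need an auxiliary variable that satisfies an exclusion restriction. We show that exclusion can be dropped. Enrollment and treatment choice may depend on both potential outcomes and directly on a covariate, provided the covariate and the potential outcomes do not interact on the log-odds scale. For binary outcomes, under observable nondegeneracy conditions, one RCT and one OBS identify the target effect and the joint law of the potential outcomes. For outcomes with $k$ levels, we prove a sharp generic threshold: a trial and $m$ observational arms identify the target effect exactly when $m\ge k$. A valid shadow variable saves exactly one arm. For continuous outcomes, two studies identify an additive selection mechanism nonparametrically. With linear log-odds, they determine the target effect up to an error cubic in the strength of selection.

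## 1 Introduction

Data fusion usually treats one source as an anchor. If trial effects transport to the target population, the trial can correct a confounded observational study. If the observational study is unconfounded, it needs no correction. The difficult case is when neither holds.

Anonymous (2027) identifies target effects in this case with a shadow variable $Z$, which must be independent of study membership given each potential outcome separately. That condition leaves two problems. First, useful candidates such as baseline severity or prior earnings often affect enrollment directly. Second, people may enroll because they stand to gain from treatment, so selection depends on both potential outcomes at once. That paper leaves open how to proceed without a shadow variable.

We use the outcomes of the confounded study, which shadow identification does not use. Within a covariate stratum, every study arm shows one margin of a reweighted version of the same joint law of $(Y(0),Y(1))$. For a binary outcome, this law has three free parameters, while two studies report four risks. If the selection odds ratios are stable across strata, the four risks lie on a fixed hypersurface. Its equation reveals the odds ratios, and the odds ratios reveal the joint law. We call this **Cross-Study Triangulation (CST)**.

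We make three contributions:

- For binary outcomes, we identify target effects and joint potential-outcome laws from two biased studies, with no exclusion restriction and no outcome model. The result is constructive and yields a specification test.
- We determine exactly how many observational arms are needed for any finite number of outcome levels, with and without a shadow variable.
- For general bounded outcomes, we identify additive selection mechanisms and characterize what remains unknown about the target effect.

## 2 Related Work

### 2.1 Data Fusion

Experimental grounding assumes that conditional effects transport (Kallus et al., 2018). Without transportability, sensitivity models give bounds (Lanners et al., 2025; Asiaee et al., 2026). Point identification has used two proxies (Su et al., 2026) or a shadow variable (Anonymous, 2027).

Joint laws of potential outcomes are harder. Without further assumptions, experimental and observational data from the same population only bound them (Tian & Pearl, 2000). Several trials identify them under homogeneity restrictions (Jiang et al., 2016), or when the law of $Y(1)$ given $Y(0)$ is shared across trials (Wu & Mao, 2025). We let the joint law vary freely across strata and restrict the selection mechanism.

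### 2.2 MNAR Identification

For outcomes missing not at random (MNAR), shadow methods combine exclusion with completeness (d'Haultfoeuille, 2010; Miao et al., 2015). Recent work weakens completeness or relevance (Chen et al., 2026; Bücker, 2026). Exclusion can be avoided with parametric outcome laws (Miao et al., 2016).

Our odds-ratio model is familiar from sensitivity analysis, where its coefficients are supplied by the analyst (Robins et al., 2000; Franks et al., 2020). Related restrictions appear in biased sampling with fully observed outcomes (Gilbert et al., 1999) and alongside instruments (Tchetgen Tchetgen & Wirth, 2017).

Mathematically, our problem resembles reconstructing a scene from uncalibrated cameras (Hartley & Schaffalitzky, 2009; Ito et al., 2020). That literature supplies the ideas of multilinear matching constraints and of comparing reconstructions by a rational map. It also exhibits a twofold ambiguity for one-dimensional images. Its uniqueness theorems concern generic cameras. Study arms give sparse, linearly dependent ones, so we prove the required statements directly.

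## 3 Theory

### 3.1 Problem Setup

We observe one two-arm RCT and $m$ *observational arms*. An arm consists of the units in one study that received one treatment, so an ordinary OBS contributes two arms. For each unit we observe its arm, baseline covariates $(X,Z)$, and outcome $Y$. Write $A$ for treatment and $T=(Y(0),Y(1))$.

Everything below is conditional on $X=x$, which we suppress. All unknown quantities may depend on $x$ arbitrarily. We call the values of $Z$ *strata*.

**Definition 1** (Target effect). *The target population is a fixed nonempty union of observational arms, and $\psi=\mathbb E[Y(1)-Y(0)\mid\text{target}]$.*

With $x$ restored, $\psi$ is the target conditional average treatment effect. Averaging over $X$ gives the target average effect.

**Assumption 1** (Basic causal conditions). *We have $Y=Y(A)$. In the RCT, $A$ is independent of $T$ given $Z$. Every arm has positive probability given $(Z,T)$.*

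**Assumption 2** (Stable odds ratios). *For each observational arm $c$, there are unknown positive functions $h_c,w_c$ with*

$$
\frac{\Pr(\text{arm }c\mid Z=z,T=t)}{\Pr(\mathrm{RCT}\mid Z=z,T=t)}=h_c(z)\,w_c(t). \tag{1}
$$

Any hidden cause of enrollment or treatment induces some function of $(z,t)$ on the left of (1). The assumption is only that this function factorizes. Thus $Z$ may affect enrollment, treatment and both outcomes. The *shadow restriction* is the special case in which every $h_c$ is constant. Our assumptions and those of Anonymous (2027) are not nested, because that paper leaves OBS treatment choice unrestricted.

Let $p_z$ be the law of $T$ among trial participants in stratum $z$, and write $p_z[f]=\int f\,dp_z$. By Bayes' rule, the law of $T$ in arm $c$ and stratum $z$ is

$$
w_c(t)\,p_z(dt)\big/p_z[w_c]. \tag{2}
$$

The two trial arms have $w_c\equiv1$.

A *model* consists of the weights, the laws $p_z$, and the law of $(Z,\text{arm})$. Every such choice satisfies (1), and weights are specified up to one constant per arm. A quantity is *identified at a model* if all models with the same observed law give it the same value. The rank and richness conditions below are never imposed on competing models.

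### 3.2 Identification

**Binary outcomes.** Consider one OBS. Let $u_{ij}$ and $v_{ij}$ be the weights of its control and treated arms at $T=(i,j)$. Let $r^a_y(z)$ and $o^a_y(z)$ be the probabilities of $Y=y$ given $A=a,Z=z$ in the RCT and OBS, with $o^a_y>0$. The contrasts

$$
\alpha_i=u_{i1}-u_{i0},\qquad \beta_j=v_{1j}-v_{0j}
$$

measure how each arm selects on the outcome it does not reveal. Put $B_{ij}=\beta_j u_{i,1-j}$ and $C_{ij}=\alpha_i v_{1-i,j}$. Eliminating $p_z$ gives the *triangulation equation*

$$
\sum_{i,j\in\{0,1\}}\frac{(-1)^iB_{ij}\,r^0_i(z)-(-1)^jC_{ij}\,r^1_j(z)}{o^0_i(z)\,o^1_j(z)}=0. \tag{3}
$$

This is a linear relation, with constant coefficients $(B,C)$, among eight observed functions of $z$. Collect these functions, with their signs, in $\Phi(z)\in\mathbb R^8$.

**Condition R** (Observable rank condition). *The vectors almost surely orthogonal to $\Phi(Z)$ form a line, spanned by a vector $(B^*,C^*)$ with no zero entry.*

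Write $\operatorname{cr}(B)=B_{00}B_{11}/(B_{01}B_{10})$, and set

$$
D_0(z)=\alpha_0o^0_1(z)+\alpha_1o^0_0(z),\qquad D_1(z)=\beta_0o^1_1(z)+\beta_1o^1_0(z).
$$

**Theorem 1** (Identification from two biased studies). *Under Assumptions 1 and 2, equation (3) holds. Moreover:*

*(a) Under Condition R, the weights are identified unless $\operatorname{cr}(B^*)=\operatorname{cr}(C^*)\ne1$. In that case at most two pairs of weights are compatible with the observed law.*

*(b) The weights determine $p_z$ wherever $(D_0(z),D_1(z))\ne(0,0)$. If the weights are identified and this holds almost surely, then $\psi$ and the joint law of $(Y(0),Y(1))$ in every arm are identified.*

*(c) Suppose all $\alpha_i,\beta_j$ are nonzero. Condition R holds if $p_Z$ has a density on the simplex. If $Z$ takes $L\ge7$ values, it holds for almost every $(p_1,\dots,p_L)$.*

Under Condition R, the requirement in (b) excludes at most one value of the pair of OBS risks. It excludes none if $\alpha_0\alpha_1>0$ or $\beta_0\beta_1>0$.

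Part (a) gives uniqueness for generic weights and for multinomial logistic selection with main effects of $Y(0)$ and $Y(1)$. Its exception arises when $\log(v/u)$ is additive in the two outcomes but $\log u$ is not. Appendix A.1 shows that a second solution can then occur.

The result extends to any outcome when selection acts through a binary response, such as remission or employment.

**Corollary 1.** *Let $W$ be an observed binary post-treatment variable. Suppose Assumptions 1 and 2 hold for the outcome $(W,Y)$, with weights depending only on $(W(0),W(1))$. If Theorem 1 identifies the model for $W$, then the law of each $Y(a)$ is identified in every arm.*

**Finitely many outcome levels.** The weights are again arbitrary positive functions of both potential outcomes. "Almost every" refers to Lebesgue measure on the model parameters.

**Theorem 2** (Sharp threshold). *Let $Y$ take $k\ge2$ distinct real values and let $Z$ take $L$ values. Let there be $m\ge1$ observational arms, with both treatments represented if $m\ge2$. Under Assumptions 1 and 2, set $m^*=k$. If the shadow restriction is also imposed, set $m^*=k-1$.*

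*(a) If $m\ge m^*$ and $L>m(k^2-1)$, then the weights, the joint potential-outcome laws and $\psi$ are identified at almost every model.*

*(b) If $m<m^*$, then for every $L$ and almost every model, the identified set of $\psi$ contains an open interval.*

There is therefore no generic intermediate regime in which the average effect is identified but the joint law is not. One RCT and one OBS suffice for two outcome levels without a shadow variable, and for three with one.

**General outcomes.** Let $|Y(a)|\le1$. We now restrict all models to additive log-weights,

$$
w_c(y_0,y_1)=f_c(y_0)\,g_c(y_1), \tag{4}
$$

where $f_c,g_c$ are unknown functions bounded above and away from zero. We write this as $w_c=f_c\otimes g_c$. The *cross factor* of an arm is $g_c$ for a control arm and $f_c$ for a treated arm.

**Assumption 3** (Cubic richness). *There is a product probability measure $\nu$ with $p_z\ll\nu$ for all $z$. For any bounded functions $\varphi_1,\dots,\varphi_d$ that are linearly independent modulo $\nu$, no nonzero homogeneous cubic vanishes almost surely at $(p_Z[\varphi_1],\dots,p_Z[\varphi_d])$.*

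This is a cubic analogue of completeness. Appendix A.3 gives a finite-dimensional exponential family that satisfies it. Define

$$
\mathcal F=\operatorname{span}\{1,\ f_c: c\text{ treated}\},\qquad
\mathcal G=\operatorname{span}\{1,\ g_c: c\text{ control}\}.
$$

**Theorem 3** (Continuous outcomes). *Consider one RCT and $M-1\ge1$ two-arm observational studies. Suppose Assumptions 1–3 and (4) hold, and no cross factor is $\nu$-almost everywhere constant.*

*(a) Every $f_c$ and $g_c$ is identified almost everywhere, up to a constant factor.*

*(b) The compatible laws $p'_z$ are exactly those satisfying $p'_z[f\otimes g]=p_z[f\otimes g]$ for all bounded $f,g$ with $f\in\mathcal F$ or $g\in\mathcal G$.*

*(c) Suppose $w_c=\exp(\gamma_cy_0+\delta_cy_1)$ with $|\gamma_c|,|\delta_c|\le\kappa$, and arms with the same treatment have distinct cross factors. There is an explicit identified quantity $\widetilde\psi$ with*

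$$
|\psi-\widetilde\psi|\le \frac{e^{4\kappa}(2\kappa)^{2M-1}}{4\,(M!)^2}. \tag{5}
$$

Each study alone generally has bias of order $\kappa$. With two studies, the bound is $\kappa^3e^{4\kappa}/2$, and it falls superexponentially with further studies. The remaining ambiguity cannot in general be removed (Appendix A.3).

## 4 Methodology

### 4.1 Cross-Study Triangulation

We give the estimator for binary outcomes, one OBS and $L\ge7$ strata.

**Relation Fitting.** Estimate the four risks in each stratum by sample proportions. Let $(B^*,C^*)$ be an eigenvector for the smallest eigenvalue of $\sum_z\widehat\Phi(z)\widehat\Phi(z)^\top$.

**Weight Recovery.** Solve the four linear equations

$$
B^*_{i0}\zeta_{i0}-B^*_{i1}\zeta_{i1}=1,\qquad
C^*_{0j}\zeta_{0j}-C^*_{1j}\zeta_{1j}=1\qquad(i,j\in\{0,1\}), \tag{6}
$$

and set

$$
u_{ij}\propto B^*_{i,1-j}\,\zeta_{0,1-j},\qquad
v_{ij}\propto C^*_{1-i,j}\,\zeta_{1-i,0},\qquad u_{00}=v_{00}=1. \tag{7}
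$$

**Triangulation.** The trial margins leave one free entry of $p_z$. Fit it by least squares to

$$
\ell_0(p):=\sum_{i,j}(-1)^io^0_{1-i}u_{ij}p_{ij}=0,\qquad
\ell_1(p):=\sum_{i,j}(-1)^jo^1_{1-j}v_{ij}p_{ij}=0. \tag{8}
$$

Insert the result in (2) and average over the target sample to obtain $\widehat\psi$.

**Proposition 1** (Inference and testability). *Take $n$ independent observations from the pooled law. Suppose Assumptions 1 and 2 and Condition R hold, $\operatorname{cr}(B^*)\ne\operatorname{cr}(C^*)$, and every stratum has strictly positive $p_z$ and $(D_0,D_1)\ne(0,0)$. Then $\sqrt n(\widehat\psi-\psi)$ is asymptotically centered normal. The likelihood-ratio statistic for the model against the saturated multinomial converges to $\chi^2_{L-6}$.*

## 5 Worked Example

We give an exact population calculation and report no simulations. List entries in the order $00,01,10,11$. Take

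$$
u=(8,1,4,2),\qquad v=(1,1,4,9),
$$

and let $p_Z$ have a density near $p=(0.2,0.4,0.2,0.2)$. Then

$$
B=(3,64,6,32),\qquad C=(-28,-63,-2,-2).
$$

The cross-ratios are $1/4$ and $4/9$, and $\alpha_0\alpha_1>0$, so Theorem 1 gives identification. System (6) has solution $\zeta=-(1/21,1/56,1/6,1/16)$, and (7) returns the weights up to scale.

**Table 1:** Risks at the stratum with trial law $p$. The last row uses equal OBS arm shares.

| Analysis | Control | Treated | Difference |
|---|---|---|---|
| RCT only | $2/5$ | $3/5$ | $+1/5$ |
| OBS only | $3/8$ | $11/16$ | $+5/16$ |
| CST, equal to the target truth | $19/32$ | $15/32$ | $-1/8$ |

Both studies report a positive difference, yet together they identify a negative target effect.

## 6 Conclusion

Two biased studies can identify each other's biases when their selection odds ratios are stable across strata. For finite outcomes, exclusion is worth exactly one observational arm. For continuous outcomes, additive selection is identified, and under linear log-odds the remaining ambiguity is of high order.

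There are three main limitations. Assumption 2 can be refuted but not verified. Our estimation theory covers binary outcomes and finitely many strata within a fixed value of $X$. Finally, identification weakens as selection on the unobserved potential outcome vanishes. This is unavoidable: data with no selection can also arise from independent potential outcomes, with each arm selecting only on its counterfactual. Near that case, one should project a multinomial confidence region onto $\psi$, which is valid without rank conditions.

## A Additional Details

We use the following standard facts.

- The Zariski closure of the image of a complex affine space under a rational map is irreducible. Its dimension is the generic rank of the derivative, and the image contains a dense open subset of it.
- A proper closed subset of an irreducible variety has smaller dimension.
- Projections preserve semialgebraic sets and do not increase dimension. A semialgebraic set over a $d$-dimensional base, with fibers of dimension at most $d'$, has dimension at most $d+d'$ (Bochnak et al., 1998).

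"Generic" means outside a proper algebraic subset.

### A.1 Proof of Theorem 1 and Corollary 1

**The triangulation equation.** Equation (2) gives $\ell_0(p_z)=\ell_1(p_z)=0$. For any array $p$ with margins $r^0,r^1$ and any $i,j$,

$$
\sum_{j'}u_{ij'}p_{ij'}=u_{i,1-j}r^0_i-(-1)^j\alpha_ip_{ij},\qquad
\sum_{i'}v_{i'j}p_{i'j}=v_{1-i,j}r^1_j-(-1)^i\beta_jp_{ij}.
$$

Substitute these into the coefficient of $o^0_{1-i}o^1_{1-j}$ in $F=D_1\ell_0(p)-D_0\ell_1(p)$. The terms in $p_{ij}$ cancel, leaving

$$
F=\sum_{i,j}o^0_{1-i}o^1_{1-j}\,F_{ij},\qquad
F_{ij}=(-1)^iB_{ij}r^0_i-(-1)^jC_{ij}r^1_j. \tag{9}
$$

Dividing $F=0$ by $o^0_0o^0_1o^1_0o^1_1$ gives (3).

**Part (a).** Consider any compatible model. If $\alpha_0=\alpha_1=0$, then $u_{00}r^0_0/o^0_0=u_{10}r^0_1/o^0_1$. Dividing by $o^1_0$ gives a nonzero relation with zero entries, contrary to Condition R. Hence $C\ne0$, so $(B,C)=s(B^*,C^*)$ with $s\ne0$. In particular, all $\alpha_i,\beta_j$ are nonzero.

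Substitution shows that $\zeta_{ij}=s/(\alpha_i\beta_j)$ solves (6) and returns the weights through (7). This array has rank one. It therefore suffices to count rank-one solutions of (6).

Write any other solution as $\zeta_{ij}(1+\eta_{ij})$. Then

$$
u_{i1}\eta_{i0}=u_{i0}\eta_{i1},\qquad v_{1j}\eta_{0j}=v_{0j}\eta_{1j}. \tag{10}
$$

A nonzero solution of (10) has no zero entries and is determined by $\eta_{00}$. It also forces $\operatorname{cr}(\eta)=\operatorname{cr}(u)=\operatorname{cr}(v)$. Since $\operatorname{cr}(B^*)=1/\operatorname{cr}(u)$ and $\operatorname{cr}(C^*)=1/\operatorname{cr}(v)$, system (6) is nonsingular when the cross-ratios differ.

Otherwise, the solutions of (10) are the multiples $\epsilon\eta$ of one nonzero array. The rank-one requirement becomes

$$
\epsilon(\eta_{00}+\eta_{11}-\eta_{01}-\eta_{10})+\epsilon^2\det\eta=0. \tag{11}
$$

If the common cross-ratio is not one, then $\det\eta\ne0$ and there are at most two roots. If it is one, write $\eta_{ij}=s_it_j$. Equation (11) reduces to $\epsilon(s_1-s_0)(t_1-t_0)=0$. By (10), $t_1/t_0=u_{i1}/u_{i0}\ne1$ and $s_1/s_0=v_{1j}/v_{0j}\ne1$. Thus $\epsilon=0$.

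**Part (b).** Arrays with the same margins differ by a multiple of $e_{ij}=(-1)^{i+j}$. Since $\ell_a(e)=-D_a$, equations (8) determine that multiple unless both $D_a$ vanish. Equation (2) then gives every arm's joint law.

**Part (c).** Let $\mathcal H\subset\mathbb C^4$ be the Zariski closure of the points $(r^0_1,r^1_1,o^0_1,o^1_1)$ as $p$ ranges over the open simplex. It is irreducible. Both $D_a$ are generically nonzero, so by (b), $p$ is a rational function of $(r^0_1,r^1_1,o^a_1)$ for either $a$. Each of these triples is therefore algebraically independent. Hence $\mathcal H$ is a hypersurface whose irreducible equation $G$ involves both $o^0_1$ and $o^1_1$.

The polynomial $F$ in (9) is divisible by $G$ and is affine in each variable. Thus $F/G$ involves only the trial risks, and it divides every $F_{ij}$. Each $F_{ij}$ is a nonzero affine function vanishing at the corner $r^0_i=r^1_j=0$. A nonconstant common divisor would be affine and vanish at all four corners of the unit square, which is impossible. So $F$ is a constant multiple of $G$.

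The polynomial $F$ involves all four variables. Any polynomial that vanishes on $\mathcal H$ and is affine in each variable is therefore a constant multiple of $F$. The eight products appearing in (9) are linearly independent polynomials. It follows that the vectors $\Phi$ span exactly seven dimensions as $p$ varies.

A rational identity that holds on a set of positive measure holds identically, which proves the claim for densities. For finitely many strata, some $7\times7$ minor is a nonzero rational function of $(p_1,\dots,p_7)$. ∎

**The exceptional case occurs.** Take $u=v$ close to $(1,2,2,3)$, with $u_{00}+u_{11}\ne u_{01}+u_{10}$. With $\eta=u$, equation (11) has a small nonzero root. Factor the resulting solution as $s/(\alpha'_i\beta'_j)$, with $(\alpha',\beta')$ near $(\alpha,\beta)$, and put $u'_{i,1-j}=B_{ij}/\beta'_j$ and $v'_{1-i,j}=C_{ij}/\alpha'_i$.

By (6), these different positive weights have contrasts $\alpha',\beta'$, and hence the same $(B,C)$. For finitely many positive $p_z$, solving $\ell'_0=0$ with the same margins gives nearby positive $p'_z$. The identity $F=0$ then gives $\ell'_1=0$, so the observed law is unchanged.

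**Proof of Corollary 1.** For bounded $\varphi$, let

$$
Q_{ij}=\mathbb E[\varphi(Y(0))\mathbf 1\{W(0)=i,W(1)=j\}\mid Z=z,\mathrm{RCT}].
$$

The trial identifies $Q_{i0}+Q_{i1}$. Since the normalizer in (2) is known, the OBS control arm identifies $u_{i0}Q_{i0}+u_{i1}Q_{i1}$. Because $\alpha_i\ne0$, each $Q_{ij}$ is identified. Reweighting by (2) gives the law of $Y(0)$ in every arm. The argument for $Y(1)$ uses $\beta_j\ne0$. ∎

### A.2 Proof of Theorem 2

Index outcome levels by $0,\dots,k-1$ and observational arms by $1,\dots,m$. There are $N=m+2$ arms in total. For a $k\times k$ array $\lambda$, define $P_c\lambda\in\mathbb C^k$ by

$$
(P_c\lambda)_i=\sum_jw_c(i,j)\lambda_{ij}\quad\text{(control)},\qquad
(P_c\lambda)_j=\sum_iw_c(i,j)\lambda_{ij}\quad\text{(treated)}.
$$

The outcome law in arm $c$ and stratum $z$ is proportional to $P_cp_z$. Let $P$ stack all $N$ maps. Primes refer to a competing model.

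#### A.2.1 General position

**Lemma 1.** *If $m\ge k-1$, generic weights have the following properties.*

*(G1) For every set $E$ of arms, $(P_c)_{c\in E}$ has rank at least $\min(k^2,k|E|-1)$.*

*(G2) For generic $\lambda$, the solutions $(\xi,t)$ of $P_c\xi=t_cP_c\lambda$ for all $c$ are the multiples of $(\lambda,\mathbf 1)$. Call such $\lambda$ regular.*

*(G3) Fix $(i,j)$. If $P_c\lambda$ is supported on coordinate $i$ for every control arm and on coordinate $j$ for every treated arm, then $\lambda$ is supported on $(i,j)$.*

*Proof.* Each assertion is a lower bound on the rank of a polynomial matrix. It suffices to verify each at one parameter value, where zero weights are allowed. Let $\Delta_d=\{(i,j):i-j\equiv d \pmod k\}$. An arm with weight $\mathbf 1_{\Delta_d}$ reads off the $k$ entries on $\Delta_d$, whichever treatment it receives.

For (G1), suppose $E$ contains $b$ observational arms, and assign them $\Delta_1,\dots,\Delta_b$. If $b\ge k$, they read every entry. Otherwise they have rank $kb$ and leave $\Delta_0$ unused, so one trial arm adds $k$ to the rank. This gives full rank when $b=k-1$. If $b\le k-2$, the unused cells $\Delta_0\cup\Delta_{k-1}$ form a connected bipartite graph on the rows and columns. The two trial arms then add $2k-1$.

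For (G2), assign $\Delta_d$ to arm $d$ for $1\le d\le k-1$, and give any further arms weight one. Let $\lambda$ be the indicator of column $0$. Subtract a multiple of $(\lambda,\mathbf 1)$ from a solution so that $t_c=0$ for the trial control arm. Then $\xi$ has total zero, so $t_c=0$ for the other trial arm too. All margins of $\xi$ vanish.

Off the main diagonal, the only possibly nonzero entries of $\xi$ are $\xi_{d0}=t_d$. Row sum $d$ minus column sum $d$ equals $t_d$, so $t_d=0$. Thus $\xi$ is diagonal with zero margins. Hence $\xi=0$ and all $t_c=0$.

For (G3), delete row $i$ and column $j$. Assign the $k-1$ cyclic diagonals of the remaining array to $k-1$ observational arms. These arms force that subarray to vanish. The trial margins then force all remaining entries except $\lambda_{ij}$ to vanish. ∎

#### A.2.2 Uniqueness of the weights

Let $V(w)$ be the Zariski closure of $\{(s_cP_c\lambda)_c:s\in\mathbb C^N,\lambda\in\mathbb C^{k^2}\}$. It is irreducible and invariant under rescaling each arm. Replacing $(s,\lambda)$ by $(s/b,b\lambda)$ leaves the image unchanged, so $\dim V(w)\le k^2+N-1$.

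**Lemma 2.** *Let $k\ge3$ and $m\ge k$. Let positive weights $w$ satisfy (G1)–(G3), and let $w'$ be any positive weights. If $P\lambda\in V(w')$ for all $\lambda$, then $w'_c\propto w_c$ for every arm.*

*Proof.* We construct a polynomial map between the two models and use its Jacobian to show that it is linear.

*Step 1: the polynomial map.* By (G2), the derivative of $(s,\lambda)\mapsto(s_cP_c\lambda)_c$ has a one-dimensional kernel at $(\mathbf 1,\lambda)$ for regular $\lambda$. Hence $\dim V(w)=k^2+N-1$. The hypothesis gives $V(w)\subseteq V(w')$, so the two varieties coincide.

The points $(s_cP_c\lambda)_c$ with $\lambda$ regular and all $s_c\ne0$ contain a dense open subset of this variety. They form a set invariant under nonzero rescaling of each arm. Therefore $P'\xi$ is such a point for generic $\xi$. For these $\xi$, the linear system

$$
P_c\Lambda=t_c\,P'_c\xi\qquad\text{for all }c \tag{12}
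$$

has a one-dimensional solution space, and its nonzero solutions have all $t_c\ne0$.

Solve (12) over the field of rational functions of $\xi$ and clear denominators. The equations are homogeneous, so there is a nonzero polynomial solution with all $t_c$ homogeneous of some degree $e\ge0$ and $\Lambda$ homogeneous of degree $e+1$. Choose $e$ minimal. No $t_c$ is the zero polynomial.

The entries of $\Lambda$ have no common irreducible factor. Indeed, $P'_c\xi$ contains two nonproportional linear forms, so by (12) such a factor would divide every $t_c$. This would contradict minimality.

*Step 2: the Jacobian is nonzero.* By (12), the points $(s_cP_c\Lambda(\xi))_c$ are dense in $V(w')$. The image of $\Lambda$ is a cone. If it had dimension less than $k^2$, these points would have dimension at most $k^2+N-2$, a contradiction. Thus

$$
J=\det(\partial\Lambda/\partial\xi)
$$

is a nonzero polynomial of degree $k^2e$.

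*Step 3: $(\prod_ct_c)^{k-1}$ divides $J$.* Let $f$ be an irreducible factor of $\prod_ct_c$, with multiplicity $n_c$ in $t_c$. For $1\le l\le\max_cn_c$, put $E_l=\{c:n_c\ge l\}$. Let $\mathcal W_l$ be the span of the coordinate forms of the maps $P_c$, $c\in E_l$. These spaces are nested, and $f^l$ divides $\phi(\Lambda)$ for every $\phi\in\mathcal W_l$.

Since $f$ does not divide all entries of $\Lambda$, each $\mathcal W_l$ has dimension below $k^2$. Property (G1) then gives $\dim\mathcal W_l\ge k|E_l|-1$. If $|E_l|=1$, the dimension is $k$. In all cases,

$$
\dim\mathcal W_l-1\ge(k-1)|E_l|. \tag{13}
$$

Choose a basis $\phi_1,\dots,\phi_{k^2}$ of linear forms adapted to the nested spaces. We can write $\phi_i(\Lambda)=f^{b_i}g_i$ with polynomials $g_i$ and $\sum_ib_i=\sum_l\dim\mathcal W_l$. Now

$$
d\{\phi_i(\Lambda)\}=f^{b_i}\,(dg_i+b_ig_i\,df/f).
$$

In the wedge product of these differentials, $df/f$ occurs at most once in each nonzero term. By (13), the multiplicity of $f$ in $J$ is at least

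$$
\sum_l\dim\mathcal W_l-1\ \ge\ (k-1)\sum_l|E_l|\ =\ (k-1)\sum_cn_c .
$$

*Step 4: comparing degrees.* Steps 2 and 3 give $(k-1)Ne\le k^2e$. But

$$
(k-1)N\ge(k-1)(k+2)=k^2+k-2>k^2 .
$$

Hence $e=0$. The $t_c$ are nonzero constants, $\Lambda(\xi)=H\xi$ is linear, and $P_cH=t_cP'_c$.

Apply this identity to the indicator of a cell $(i,j)$. By (G3), $H$ multiplies that indicator by a scalar $H_{(i,j)}$. Thus $w_c(i,j)H_{(i,j)}=t_cw'_c(i,j)$. A trial arm has $w_c=w'_c=1$, so $H_{(i,j)}$ does not depend on the cell. ∎

#### A.2.3 Identification at and above the threshold

*Without the shadow restriction.* For $k=2$, apply Theorem 1 to each pair consisting of a control and a treated observational arm. Here $L\ge7$, and the conditions of that theorem hold almost everywhere.

For $k\ge3$, fix $w$ as in Lemma 1 and normalize all weights by $w_c(0,0)=w'_c(0,0)=1$. We count dimensions in the manner of Sontag (2002). Consider the semialgebraic set of tuples $(w',p_1,\dots,p_L)$ for which $w'\ne w$ and some model with weights $w'$ reproduces the arm laws of $(w,p_1,\dots,p_L)$.

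Reproducing those laws requires $Pp_z\in V(w')$ for every $z$. By Lemma 2, this confines each $p_z$ to a proper algebraic cone, which meets the simplex in dimension at most $k^2-2$. The set of tuples therefore has dimension at most

$$
m(k^2-1)+L(k^2-2)<L(k^2-1).
$$

Its projection onto $(p_1,\dots,p_L)$ is null, so the weights are identified almost everywhere. Almost every $p_z$ is regular, and (G2) then determines it from the arm laws. Fubini's theorem completes this case.

*With the shadow restriction.* Absorb the constants $h_c$ into $w_c$, and put $\lambda_z=\Pr(Z=z,\mathrm{RCT})\,p_z$. The observed law now determines $P\lambda_z$, including its scale.

Since $L\ge k^2$, generic $\lambda_z$ span all arrays. Thus the range of $P$ is contained in that of any compatible $P'$. By (G1), $P$ is injective when $N\ge k+1$. The ranges are therefore equal, and $P'=PH$ for a linear map $H$. Property (G3) makes $H$ diagonal, and the trial arms force $H=I$. Injectivity then identifies every $\lambda_z$.

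#### A.2.4 Nonidentification below the threshold

The map from the parameters to the pair (observed quantities, $\psi$) is rational. We show that its derivative is surjective at one point, possibly with zero weights. It is then surjective at almost every model. At each such model the map is locally open, which proves (b).

Number the arms so that arm $1$ belongs to the target. Give arm $c$ the weight $\mathbf 1_{\Delta_c}$, and take generic positive $p_z$. We first show that the observed quantities can be varied freely with the weights fixed.

- Without the shadow restriction, the law of $(Z,\text{arm})$ is itself a free parameter. For $m=k-1$, the computation for (G2) shows that the derivative from $p_z$ to the normalized arm laws is injective. Both spaces have dimension $k^2-1$, so it is surjective. For smaller $m$, discard arms.
- With the shadow restriction, $m\le k-2$. The observed quantities are the trial allocation probabilities, which are free, and the vectors $P\lambda_z$. Each such vector lies in the hyperplane where the two trial totals agree, of dimension $kN-1$. The computation for (G1) shows that $P$ maps onto this hyperplane. We leave the $\lambda_z$ unnormalized, since normalizing total mass preserves equality of observed laws and does not change $\psi$.

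Now give cell $(0,0)$ weight $\epsilon$ in arm $1$. By the implicit function theorem, the other parameters can be adjusted smoothly to keep all observed quantities fixed, with the other weights unchanged.

Every other observational arm is supported on one cyclic diagonal, so its joint law is fixed by its outcome law. In arm $1$, only units with observed level $0$ are affected. At $\epsilon=0$, they all have the same counterfactual level, which is not $0$. In each stratum, a fraction $b_z\epsilon+O(\epsilon^2)$ of them moves to counterfactual level $0$, where $b_z>0$.

These changes move $\psi$ in the same direction in every stratum. Hence $d\psi/d\epsilon\ne0$ while the observed quantities stay fixed. This proves surjectivity. ∎

### A.3 Proof of Theorem 3

**Part (a).** Assumption 3 and unique factorization of polynomials have the following consequence. Suppose two products of three integrals $p_Z[\varphi]$, each with $\varphi$ bounded and nonzero, agree almost surely. Then the integrands agree $\nu$-almost everywhere, up to order and constant factors. Multiplying by $p_Z[1]$ gives the same conclusion for products of two integrals.

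Fix one observational study and label its arms $0,1$ by treatment. Let $R_a[\cdot]$ and $O_a[\cdot]$ denote outcome expectations in arm $a$ of the trial and of this study, within stratum $z$. Every model of the form (4) satisfies

$$
R_0[f_1]\;O_0[1/f_0]\;O_1[g_0/g_1]=R_1[g_0]\;O_0[f_1/f_0]\;O_1[1/g_1]. \tag{14}
$$

Indeed, by (2), both sides equal

$$
\frac{p_z[f_1\otimes1]\;p_z[1\otimes g_0]\;p_z[f_1\otimes g_0]}{p_z[w_0]\,p_z[w_1]}.
$$

Take a compatible model with factors $f'_a,g'_a$, and put $\phi=f_0/f'_0$ and $\chi=g_1/g'_1$.

We first show that $g'_0$ is not constant. If it were, the competing model would give $O_0[f_1/f'_0]=R_0[f_1]\,O_0[1/f'_0]$. Under the true model, this reads

$$
p_Z[\phi f_1\otimes g_0]\;p_Z[1]=p_Z[f_1\otimes1]\;p_Z[\phi\otimes g_0].
$$

Neither integrand on the right is constant, contradicting unique factorization.

Next write (14) for the competing model and evaluate it under the true one:

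$$
p_Z[f'_1\otimes1]\;p_Z[\phi\otimes g_0]\;p_Z[f_1\otimes\chi g'_0]
=p_Z[1\otimes g'_0]\;p_Z[\phi f'_1\otimes g_0]\;p_Z[f_1\otimes\chi].
$$

Since $g'_0$ and $g_0$ are nonconstant and $\nu$ is a product measure, $f'_1\otimes1$ can match only $f_1\otimes\chi$. Thus $f'_1\propto f_1$ and $\chi$ is constant. Since $f_1$ is nonconstant, $1\otimes g'_0$ can then match only $\phi\otimes g_0$. Thus $g'_0\propto g_0$ and $\phi$ is constant.

**Part (b).** For a control arm $c$, the normalizer is identified:

$$
p_z[w_c]=R_1[g_c]\big/O_c[1/f_c].
$$

Hence so is $p_z[f\otimes g_c]=p_z[w_c]\,O_c[f/f_c]$ for every bounded $f$. Treated arms are symmetric, and the trial supplies the two margins. Conversely, these integrals determine every arm's normalizer and outcome law through (2). Any laws $p'_z$ that share them are therefore compatible.

**Part (c).** The counterfactual mean in a control arm is $p_z[f_c\otimes yg_c]/p_z[w_c]$, where $yg_c$ denotes $y\mapsto yg_c(y)$. For $f\in\mathcal F$ and $g\in\mathcal G$, use the blending decomposition (Gordon, 1971)

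$$
f_c\otimes yg_c=f\otimes yg_c+(f_c-f)\otimes g+(f_c-f)\otimes(yg_c-g). \tag{15}
$$

By (b), the first two terms have identified integrals.

The space $\mathcal F$ is spanned by $e^{sy}$ at $M$ distinct nodes $s\in[-\kappa,\kappa]$, one of which is zero. Interpolate $s\mapsto e^{sy}$ at these nodes by a polynomial of degree below $M$, and let $f(y)$ be its value at $\gamma_c$. Then $f\in\mathcal F$. Divided differences of order $M$ are bounded by $e^\kappa/M!$, so

$$
\|f_c-f\|_\infty\le e^\kappa\,\kappa(2\kappa)^{M-1}/M! .
$$

The $M$ nodes for $\mathcal G$ include $0$ and $\delta_c\ne0$. Let $g(y)$ be the derivative of the corresponding interpolant at $\delta_c$. Then $g\in\mathcal G$, and differentiating the remainder at that node gives

$$
\|yg_c-g\|_\infty\le e^\kappa\,\kappa(2\kappa)^{M-2}/M! .
$$

Since $p_z[w_c]\ge e^{-2\kappa}$, dropping the last term of (15) changes the counterfactual mean by at most the right side of (5). Treated arms are symmetric. Define $\widetilde\psi$ by combining these approximations with the observed factual means and averaging over the target. ∎

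**The remainder is unavoidable.** Suppose $dp_z/d\nu$ is bounded away from zero, $f_c\notin\mathcal F$, and $yg_c\notin\mathcal G$. Let $\tilde f,\tilde g$ be the residuals of $f_c$ and $yg_c$ after orthogonal projection on these spaces under the margins of $\nu$.

For small $|\epsilon|$, adding $\epsilon(\tilde f\otimes\tilde g)\,d\nu$ to $p_z$ preserves positivity and all integrals in (b). It changes $p_z[f_c\otimes yg_c]$ by $\epsilon\|\tilde f\|_2^2\|\tilde g\|_2^2\ne0$. That arm's counterfactual mean is therefore not point identified.

**An example satisfying Assumption 3.** Let $\nu$ be uniform on $[-1,1]^2$, let $Z$ have a density on $\mathbb R^9$, and take

$$
dp_z/d\nu\propto\exp\Big(\sum_{1\le i+j\le3}z_{ij}\,y_0^iy_1^j\Big).
$$

A homogeneous cubic in bounded moments is the expectation of a bounded symmetric function of three independent draws. The sufficient statistic consists of their power sums of degree at most three. By Newton's identities, it determines every linear projection of the unordered triple, and hence the triple itself.

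If the expectation vanishes almost surely, analyticity and completeness of exponential families force the symmetric function to vanish almost everywhere. Linear independence of the $\varphi_i$ then forces the cubic to be zero.

### A.4 Proof of Proposition 1

At the true law, the smallest eigenvalue in Relation Fitting is zero and simple. System (6) is nonsingular by Appendix A.1, and the sign of the eigenvector cancels in (7). The least-squares step has denominator $D_0^2+D_1^2>0$. Thus CST is a smooth function of the cell frequencies near the truth. The multinomial central limit theorem and the delta method give asymptotic normality.

The conditions of the proposition also hold at all nearby observed laws in the model. Indeed, the vectors $\Phi(z)$ span at most seven dimensions throughout the model by Appendix A.1, and the remaining requirements are open. By Theorem 1, CST returns the parameter of each such law. The parametrization therefore has a smooth local left inverse, and the model is locally an embedded submanifold.

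Apart from the free law of $(Z,\text{arm})$, the model has $3L+6$ parameters for $4L$ risks. Its codimension is $L-6$, and Wilks' theorem gives the stated limit. ∎
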